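# An adaptive full-Newton step algorithm and the cost of a weight vector in convex quadratic optimization and monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many full-Newton steps are needed to halve the parameter of a weighted path with a prescribed weight vector $w$, if the usual proximity measure must be at most $1/2$ after each step. We give an explicit function of $w$ which bounds the cost of an adaptive algorithm, up to logarithmic factors, for convex quadratic optimization (CQO) and for monotone linear complementarity problems (LCP). For monotone LCP this bound is optimal in the worst case, up to logarithmic factors, for every $w$. For CQO we prove a lower bound of the same form, which matches only for some $w$. In fixed dimension, the worst-case cost in both classes is $\Theta(\sigma^{1/4})$, where $\sigma=\max(w)/\min(w)$, whereas the classical bound is $O(\sigma^{1/2})$.

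**Keywords** Convex quadratic optimization; monotone LCP; weighted path; full-Newton step; iteration lower bounds

## 1. Introduction

We consider the CQO problem and its dual,

$$(P)\quad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},$$

$$(D)\quad \max\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\},$$

where $x,z\in\mathbf R^n$, $n\ge2$, $Q$ is symmetric, and $A$ has full row rank (possibly with no rows). We also consider the problem

$$(LCP)\quad z=Mx+c,\quad x\ge0,\quad z\ge0,\quad x^Tz=0.$$

A strictly feasible starting pair determines the weights $w=x^0z^0$ and the weighted path $xz=tw$, $t>0$. After scaling the data and permuting the variables, we may suppose that $1=w_1\le\dots\le w_n$. We put

$$\sigma=w_n,\qquad N=w_1+\dots+w_n,\qquad r_j=\sqrt{N/w_j}.$$

Weighted path-following was studied by Ding and Li [9], Jansen et al. [11], Darvay [5] and Chua [4]. Achache [1], building on the LCP method of [2], gave a full-Newton step algorithm for CQO which halves $t$ in $O(\sqrt n\,\sigma)$ iterations. The best bound in terms of $w$ that we know from the literature is the short-step bound $O(\sqrt N)$, often stated as $O(\sqrt{n\sigma})$. Methods that leave the path can center first and pay only logarithmically in $\sigma$ [4, 11], and Lee and Sidford [13] vary the weights along the way. The recent improvement for LCP by Ma, Végh and Vladu [14] concerns the handicap of $M$. Lower bounds from repeated constraints [8, 16] use specially designed multiplicities.

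These results leave open what a *given* weight vector costs. We show that the answer depends on how many weights are small, as well as on their size. For $\beta\ge1$ define

$$\kappa_\beta(w)=\min_{1\le k\le n}\beta^{k-1}r_k,\qquad 
\Lambda_\beta(w)=\max_{1\le j\le n}w_j^{1/4}\min\{r_j,\kappa_\beta(w)\}. \tag{1}$$

For full-Newton steps that satisfy the proximity condition of [1] (see Definition 2.1), we prove the following.

- An adaptive algorithm halves $t$ in $O(\min\{\Lambda_2\log^3N,\sqrt N\})$ steps, for CQO and for monotone LCP.
- For every $w$, some monotone LCP requires $\Omega(\Lambda_2/\log N)$ steps for the first halving, and some CQO problem requires $\Omega(\Lambda_{\sqrt2}/\log N)$ steps, however the updates are chosen.
- Even for CQO, the base $2$ in the upper bound cannot be lowered.
- For fixed $n$, the worst case in both classes is $\Theta(\sigma^{1/4})$.

For example, let $k$ weights equal $1$, where $1\le k\le n/2$, and let the others equal $\sigma$. Up to logarithmic factors, the worst case for monotone LCP is as follows. The first and last rows also hold for CQO.

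| Number of small weights | Steps to halve $t$ |
|---|---|
| $k\le\frac14\log_2\sigma$ | $\sqrt n\,\sigma^{1/4}$ |
| $\frac14\log_2\sigma\le k\le\frac12\log_2\sigma$ | $\sqrt n\,2^k$ |
| $k\ge\frac12\log_2\sigma$ (for CQO, $k\ge\log_2\sigma$) | $\sqrt{n\sigma}$ |

Several of our tools have earlier sources. Counting steps by an integral along the path is due to Sonnevend, Stoer and Zhao [17, 19]. The algebraic curve formed by the central paths of all sign patterns was studied in [6, 7]. Here we separate off the branches that belong to the small weights and apply Jensen's formula to them. Our hard problems use the folding idea of Ben-Tal and Nemirovski [3] and Yarotsky [18], and are related to the exponential LCP examples of Murty [15] and Fathi [10].

Section 2 describes the steps and the algorithm. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 states what remains open.

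Products, quotients and roots of vectors are taken componentwise, and $e$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|f\|_a=\|\sqrt a\,f\|$, and $\|f\|_{4,w}=(\sum_jw_jf_j^4)^{1/4}$. Since $w\ge e$, we have $\|f\|_\infty\le\|f\|_{4,w}\le\|f\|_w$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless $n$ is said to be fixed.

## 2. The weighted path and the Newton steps

Let $\mathcal F$ be the set of pairs $(x,z)$ satisfying the linear equations of $(LCP)$, or those of $(P)$ and $(D)$ for some $y$. It is an affine space of dimension $n$. Let $\mathcal L$ be its direction space. A positive pair in $\mathcal F$ is called strictly feasible. All problems below satisfy two assumptions.

**Assumption 1.** The matrix $Q$, respectively $M+M^T$, is positive semidefinite. Hence $\xi^T\zeta\ge0$ for $(\xi,\zeta)\in\mathcal L$.

**Assumption 2.** A strictly feasible pair exists.

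It is known that each $a>0$ then equals $xz$ for exactly one strictly feasible pair (see [12] and [1, Section 2]). For $a=tw$ we denote this pair by $(x(t),z(t))$.

For a strictly feasible pair and $(\xi,\zeta)\in\mathcal L$, Assumption 1 gives

$$\|\xi/x-\zeta/z\|_{xz}\le\|\xi/x+\zeta/z\|_{xz}. \tag{2}$$

Thus $(\xi,\zeta)\mapsto z\xi+x\zeta$ maps $\mathcal L$ bijectively onto $\mathbf R^n$, and the pair depends analytically on $a$. The full-Newton step with target $t_+w$ is

$$(x_+,z_+)=(x+\Delta x,z+\Delta z),\qquad(\Delta x,\Delta z)\in\mathcal L,\qquad z\Delta x+x\Delta z=t_+w-xz. \tag{3}$$

With $v=\sqrt{xz}$, the proximity measure of [1] is

$$\delta(v;tw)=\frac{\|v^{-1}(tw-v^2)\|}{2\sqrt t}.$$

**Definition 2.1**
A *run* consists of parameters $1=t_0\ge t_1\ge\dots>0$ and strictly feasible pairs $(x^i,z^i)$ with $x^0z^0=w$. For $i\ge1$, the $i$-th pair results from its predecessor by (3) with target $t_iw$, and satisfies $\delta(v^i;t_iw)\le\frac12$.

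Let $S(\mathcal F,w)$ be the least number of steps in which a run reaches $t\le\frac12$. Its suprema over the two problem classes are $S_{\rm CQO}(w)$ and $S_{\rm LCP}(w)$.

### 2.1. The algorithm

At a strictly feasible pair, let $(\xi,\zeta)\in\mathcal L$ solve $\xi/x+\zeta/z=e$, and put

$$u=\xi/x-\zeta/z,\qquad\phi(x,z)=\big\|\sqrt{e+u^2}\big\|_{4,w}. \tag{4}$$

> **Input:** a strictly feasible pair with $x^0z^0=w$, and an accuracy $\epsilon>0$.
>
> Set $(x,z):=(x^0,z^0)$ and $t:=1$.
>
> **while** $x^Tz\ge\epsilon$ **do**
>
> 1. Compute $\theta:=1/(10\,\phi(x,z))$.
> 2. Set $t:=(1-\theta)t$.
> 3. Take the full-Newton step with target $tw$.
>
> **end**

**Algorithm 2.1**

An iteration solves two linear systems with the same matrix and uses no line search.

## 3. Complexity analysis

From (4) we get

$$\max\{N^{1/4},\|u\|_{4,w}\}\le\phi\le N^{1/4}+\|u\|_{4,w},\qquad1+\|u\|_\infty\le\sqrt2\,\phi, \tag{5}$$

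and $|\phi'|\le\|u'\|_w$ along any smooth curve of strictly feasible pairs.

On the path we write $u(t)$ and $\phi(t)$. There $(\xi,\zeta)=(t\dot x,t\dot z)$, so $u_j$ is the derivative of $g_j=\log(x_j/z_j)$ with respect to $\log t$. By (2),

$$\|u(t)\|_w^2\le N,\qquad|u_j(t)|\le r_j,\qquad\phi(t)^4\le2N(1+N)\le4N^2. \tag{6}$$

Call a strictly feasible pair *near $t$* if

$$tw/3\le xz\le3tw\quad\text{and}\quad\|(xz-tw)/\sqrt w\|\le2t.$$

**Lemma 3.1**
If $\delta(v;tw)\le\frac12$, then $v\le1.62\sqrt{tw}$ and the pair is near $t$.

*Proof:* Each ratio $\varrho=v_j/\sqrt{tw_j}$ satisfies $|\varrho-1/\varrho|\le1$, so $0.61\le\varrho\le1.62$. Hence also $\|(v^2-tw)/\sqrt w\|\le1.62\,t$. □

The next lemma shows that $\phi$ varies slowly.

**Lemma 3.2**
(i) If $(x,z)$ is near $t$, then $\phi(x,z)=\Theta(\phi(t))$.

(ii) On the path, $\|t\dot u\|_w\le\phi^2\le2N$. In particular, $1/\phi$ is a $1$-Lipschitz function of $\log t$.

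*Proof:* Along a smooth curve put $a=xz$, $p_x=x'/x$ and $p_z=z'/z$. The pair $(\xi,\zeta)=\frac12(x(e+u),z(e-u))$ lies in $\mathcal L$, and so does its derivative. Applying (2) to the derivative gives

$$\|u'\|_a\le\tfrac12\|p_x+p_z+u(p_x-p_z)\|_a+\tfrac12\|p_x-p_z+u(p_x+p_z)\|_a. \tag{7}$$

On the path, parametrized by $\log t$, we have $p_x+p_z=e$ and $p_x-p_z=u$. Hence $\|u'\|_w\le\frac12\|e+u^2\|_w+\|u\|_w\le\phi^2$, which proves (ii).

For (i), take the curve with $a=tw+\alpha(xz-tw)$, $0\le\alpha\le1$. By (2), $\|p_x-p_z\|_a\le\|p_x+p_z\|_a=\|a'/\sqrt a\|\le2\sqrt{3t}$. Now (5) and (7) give

$$|\phi'|\le\sqrt{3/t}\,\|u'\|_a\le6\sqrt2\,\phi.$$

Integration over $\alpha$ proves (i). □

**Lemma 3.3**
Let $\delta(v;tw)\le\frac12$, $\theta=1/(10\phi(x,z))$ and $t_+=(1-\theta)t$. Then the step (3) is strictly feasible and $\delta(v_+;t_+w)\le\frac12$.

*Proof:* Let $(\xi^c,\zeta^c)$ be the Newton direction for the old target $tw$, and put $d_x=v\xi^c/x$, $d_z=v\zeta^c/z$. By (2), $\|d_x-d_z\|\le\|d_x+d_z\|\le\sqrt t$. Since $4d_xd_z=(d_x+d_z)^2-(d_x-d_z)^2$ is a difference of nonnegative vectors, $\|d_xd_z\|\le\sqrt2\,t/4$.

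We have $(\Delta x,\Delta z)=(1-\theta)(\xi^c,\zeta^c)-\theta(\xi,\zeta)$, so

$$\Delta x\Delta z=(1-\theta)^2d_xd_z-\frac{\theta(1-\theta)}2v\,[d_x+d_z-u(d_x-d_z)]+\frac{\theta^2}4v^2(e-u^2).$$

Lemma 3.1 and (5) yield

$$\|\Delta x\Delta z/\sqrt w\|\le t\,(0.354+1.15\,\theta\phi+0.66\,\theta^2\phi^2)<t/2.$$

As $\theta\le0.1$ and $w\ge e$, it follows that $t_+w+\alpha\Delta x\Delta z\ge0.4\,tw$ for $0\le\alpha\le1$. Therefore

$$(x+\alpha\Delta x)(z+\alpha\Delta z)=(1-\alpha)xz+\alpha(t_+w+\alpha\Delta x\Delta z)>0,$$

and no coordinate vanishes along the step. Finally, $v_+^2=t_+w+\Delta x\Delta z$ gives $\delta(v_+;t_+w)\le0.5/(2\sqrt{0.4\cdot0.9})<\frac12$. □

**Lemma 3.4**
Algorithm 2.1 generates a run. For $0<T<1$, it performs $O\big(\int_{T/2}^1\phi\,dt/t\big)$ iterations that start with $t>T$.

*Proof:* The first claim follows from Lemma 3.3. By Lemmas 3.1 and 3.2(i), an iteration starting at $t$ decreases $\log t$ by at least $\gamma/\phi(t)$, for an absolute $\gamma\in(0,1]$. On the initial part of that length, Lemma 3.2(ii) gives $\phi\ge\phi(t)/2$. So each such iteration accounts for at least $\gamma/2$ of the integral. □

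It remains to estimate the integral. We do so through the variation of $g_j$ over one halving,

$$V_j(T)=\int_{T/2}^T|u_j(t)|\,\frac{dt}t.$$

The scaling $(x,z)\mapsto(\sqrt w\,x/x(T),\sqrt w\,z/z(T))$ divides $t$ by $T$ and preserves $u$ and our assumptions. So we may work with a *normalized* problem, in which $T=1$ and $x(1)=z(1)=\sqrt w$.

Use Minty's coordinates $s=(x+z)/2$ and $h=(x-z)/2$, for which $xz=s^2-h^2$. Assumption 1 says that $\|h\|\le\|s\|$ on $\mathcal L$. A normalized problem therefore has the form

$$h=C(s-\sqrt w),\qquad C\in\mathbf R^{n\times n},\quad\|C\|\le1. \tag{8}$$

Conversely, if $\|C\|\le1$ and $I+C$ is invertible, any relation $h=Cs+\text{const}$ defines a monotone LCP, with $M=(I-C)(I+C)^{-1}$.

On a normalized path with $\frac12\le t\le1$, the inequality $(x-\sqrt w)^T(z-\sqrt w)\ge0$ gives $\sqrt w^{\,T}(x+z)\le2N$. Put $f_j=x_j/\sqrt{tw_j}=\exp(g_j/2)$, so that $1/f_j=z_j/\sqrt{tw_j}$. Then

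$$\|h\|\le\|s\|\le N,\qquad(3r_j^2)^{-1}\le f_j\le3r_j^2. \tag{9}$$

**Lemma 3.5**
Replace $C$ in (8) by $\tilde C=(1-N^{-4})C$, and mark the quantities of the new problem by a tilde. Then $V_j(1)\le\tilde V_j(1)+32$.

*Proof:* Compare the two paths at the same $t\in[\frac12,1]$. By (8) and (9),

$$\|\tilde h-h\|-\|\tilde s-s\|\le2N^{-3},\qquad\|\tilde h-h\|+\|\tilde s-s\|\le4N.$$

Consequently,

$$t\sum_iw_i\Big(\frac{\tilde x_i}{x_i}+\frac{x_i}{\tilde x_i}-2\Big)=-(\tilde x-x)^T(\tilde z-z)=\|\tilde h-h\|^2-\|\tilde s-s\|^2\le8N^{-2}.$$

Since $\varrho+1/\varrho-2\ge\log^2\varrho$, we obtain $|\tilde g_j-g_j|\le8/N$.

Divide the range of $\log t$ into $\lceil N\rceil$ equal intervals. If $u_j$ has no zero on one of them, then $g_j$ is monotone there, and its variation exceeds that of $\tilde g_j$ by at most $16/N$. Otherwise $|u_j|\le2$ there by Lemma 3.2(ii), and the variation is at most $2/N$. Summing proves the claim. □

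The following lemma is the main step. It shows that the $k-1$ smallest weights cost only a factor $2^{k-1}$ and logarithms, however small they are relative to the others.

**Lemma 3.6**
For all $j$ and $T$, we have $V_j(T)=O(\kappa_2(w)\log^2N)$.

*Proof:* By Lemma 3.5 we may assume (8) with $T=1$ and $\|C\|\le1-N^{-4}$. Fix $k$. We prove that $V_j(1)=O(2^kr_k\log^2N)$.

*The complex solutions.* For $t\in\mathbf C$ consider the $n$ quadratic equations

$$s^2-\big(C(s-\sqrt w)\big)^2=tw,\qquad s\in\mathbf C^n, \tag{10}$$

and define $h,x,z$ from $s$ as before. Every solution satisfies $\|s\|\le\|h\|+\sqrt{|t|N}$, and hence

$$\|s\|\le(1+\sqrt{|t|})\,N^{9/2}. \tag{11}$$

A bounded complex algebraic set is finite. By Bézout's theorem, (10) therefore has at most $2^n$ solutions, counted with multiplicity.

For $t>0$ and each sign vector $\varepsilon$, the map $s\mapsto\varepsilon\sqrt{(C(s-\sqrt w))^2+tw}$ is a contraction of $\mathbf R^n$. Its fixed point solves (10), and the corresponding $x$ has sign vector $\varepsilon$. Thus for $t>0$ all solutions are real and nonsingular, with exactly one for each sign vector.

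The set of $t$ for which (10) has a singular solution is the projection of an algebraic set, so it is finite or cofinite. It misses $t>0$ and is therefore finite. Away from it, (11) and the implicit function theorem show that the solutions locally form $2^n$ holomorphic branches.

*Separating the branches.* Write $t=\exp\omega$, $\sqrt t=\exp(\omega/2)$ and $\psi=\frac12\operatorname{Im}\omega$. For a solution put $f_i=x_i/\sqrt{tw_i}$ and $\alpha_i=\arg f_i$. Then $x_i$ and $z_i$ have arguments $\psi+\alpha_i$ and $\psi-\alpha_i$. Since $(\operatorname{Im}x,\operatorname{Im}z)\in\mathcal L$,

$$0\le(\operatorname{Im}x)^T\operatorname{Im}z=|t|\sum_iw_i(\sin^2\psi-\sin^2\alpha_i).$$

In the strip $|\operatorname{Im}\omega|<2/r_k$ this gives $\sin^2\alpha_i\le r_k^2\psi^2<1$ for $i\ge k$. So $\operatorname{Re}f_i$ never vanishes there when $i\ge k$.

Let $\Sigma(\omega)$ be the set of solutions with $\operatorname{Re}f_i>0$ for all $i\ge k$. Off finitely many points of the strip, it consists locally of a fixed collection of branches. By connectedness it has $2^{k-1}$ elements, as it does for real $\omega$. For $a>0$, the function

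$$\Pi_a(\omega)=\prod_{\Sigma(\omega)}(f_j-a)$$

is thus single-valued and holomorphic off these points. It is locally bounded by (11), so it extends holomorphically to the whole strip.

*Counting level crossings.* Fix $\omega_0\in[-\log2,0]$ and let $(3N)^{-1}\le a\le3N$. On the disc $|\omega-\omega_0|\le1/r_k$, (11) bounds each factor of $\Pi_a$ by $O(N^5)$. Let $\nu(a)$ be the number of zeros of $\Pi_a$ in the concentric disc of half the radius. For all but finitely many $a$ we have $\Pi_a(\omega_0)\ne0$, and Jensen's formula gives

$$\nu(a)\log2\le O(2^k\log N)-\sum_{\Sigma(\omega_0)}\log|f_j-a|.$$

The values $f_j$ in this sum are real and nonzero. For such a value $f$,

$$-\log|f-a|\le\log(3N)+\max\{0,-\log|1-f/a|\}.$$

The integral of the last term against $da/a$ is at most $\int_0^2\big|\log|1-\varrho|\big|\,d\varrho/\varrho<\infty$. Hence

$$\int_{1/(3N)}^{3N}\nu(a)\,\frac{da}a=O(2^k\log^2N). \tag{12}$$

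For real $\omega$, the point of the weighted path belongs to $\Sigma(\omega)$. The variation of $\log f_j$ along the path is the integral, against $da/a$, of the number of times $f_j$ equals $a$. By (9), the integral (12) therefore bounds this variation on the part of $[-\log2,0]$ within distance $1/(2r_k)$ of $\omega_0$. At most $\lceil r_k\rceil$ such parts cover $[-\log2,0]$. □

**Theorem 3.1**
Under Assumptions 1 and 2, and for $0<\epsilon\le N$, Algorithm 2.1 stops after $O(\Gamma\log(2N/\epsilon))$ iterations, where

$$\Gamma=\min\{\Lambda_2(w)\log^3N,\ \sqrt N,\ n2^nN^{1/4}\}.$$

Moreover, $S_{\rm CQO}(w)$ and $S_{\rm LCP}(w)$ are $O(\Gamma)$.

*Proof:* The iterates satisfy $x^Tz\le3tN$. By Lemma 3.4 it suffices to show that $J=\int_{T/2}^T\phi\,dt/t$ is $O(\Gamma)$ for every $T$. The bound $J=O(\sqrt N)$ follows from (6).

Let $k$ attain the minimum defining $\kappa_2$. Then $r_k\le\kappa_2$ and $2^{k-1}\le r_1=\sqrt N$. By (6),

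$$\sum_{j\ge k}w_ju_j^4\le Nr_k^2=w_kr_k^4\le\Lambda_2^4.$$

Since $r_k\ge1$, also $N^{1/4}\le\Lambda_2$. So (5) gives

$$J\le2\Lambda_2+\sum_{j<k}w_j^{1/4}V_j(T).$$

By (6) and Lemma 3.6, each of the $O(\log N)$ terms of the sum is $O(\Lambda_2\log^2N)$.

For the third bound, normalize the problem. We may suppose that the analytic function $g_j$ is not constant, since otherwise $V_j=0$. A path point with $g_j=\gamma$ is then an isolated solution, in the complexification of $\mathcal F$, of

$$x_j=\exp(\gamma)z_j,\qquad x_iz_i=w_ix_1z_1\quad(2\le i\le n).$$

Bézout's theorem allows at most $2^{n-1}$ such points. With (9) this gives $V_j\le2^{n+1}\log(3r_j^2)$. Since $w_j^{1/4}=N^{1/4}r_j^{-1/2}$, we get $w_j^{1/4}V_j=O(2^nN^{1/4})$. Summing over $j$ and using (5) finishes the proof. □

## 4. Lower bounds

Write $V_j=V_j(1)$. We first show that no run can skip the oscillations of the path.

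**Lemma 4.1**
Every problem satisfies $\int_{1/2}^1\phi\,dt/t=O(S(\mathcal F,w)+N^{1/4})$.

*Proof:* Consider one step of a run, from $t$ to $t_+$. Put $\rho_0=xz-tw$ and $\rho_1=x_+z_+-t_+w=\Delta x\Delta z$. Interpolate the pair and the parameter linearly by $(x^\alpha,z^\alpha,t_\alpha)$, $0\le\alpha\le1$. Then

$$a:=x^\alpha z^\alpha=t_\alpha w+\rho_\alpha,\qquad\rho_\alpha=(1-\alpha)\rho_0+\alpha^2\rho_1.$$

Both endpoints are near their parameters, so this formula shows that $(x^\alpha,z^\alpha)$ is near $t_\alpha$.

Suppose $t_\alpha\ge\frac12$, so that $w/6\le a\le3w$. Put $\vartheta=(t-t_+)/t_\alpha$, $p_x=\Delta x/x^\alpha$ and $p_z=\Delta z/z^\alpha$. Differentiating $a$ gives

$$p_x+p_z+\vartheta e=(\vartheta\rho_\alpha-\rho_0+2\alpha\rho_1)/a.$$

The right side has $\|\cdot\|_w$-norm $O(1)$. Take $\xi,\zeta,u$ at $(x^\alpha,z^\alpha)$ and apply (2) to $(\Delta x,\Delta z)+\vartheta(\xi,\zeta)$. This gives $\|p_x-p_z+\vartheta u\|_w=O(1)$. Also $\|p_xp_z\|_w=\|\rho_1/a\|_w=O(1)$.

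From $|p_x-p_z|\le|p_x+p_z|+2\sqrt{|p_xp_z|}$ we now obtain $\vartheta\|u\|_{4,w}\le\vartheta N^{1/4}+O(1)$. By (5) and Lemma 3.2(i),

$$\vartheta\,\phi(t_\alpha)=O(1+\vartheta N^{1/4}).$$

Since $\vartheta\,d\alpha=-dt_\alpha/t_\alpha$, integrating and summing over the steps proves the claim. □

**Lemma 4.2**
Let $S(w)$ denote $S_{\rm CQO}(w)$ or $S_{\rm LCP}(w)$. Then $S(w)=\Omega(N^{1/4})$. Moreover, $S(w)=\Omega(w_j^{1/4}V_j)$ for every $j$ and every problem of the corresponding class.

*Proof:* The space $z=x$ belongs to both classes: take $c=0$ and $M=I$, or $Q=I$ with no equality constraints. A step of a run on it satisfies $\|\Delta x\|^2=e^T\rho_1\le2\sqrt N$. Initially $\|x\|=\sqrt N$. The proximity condition implies $\|x-\sqrt{tw}\|\le\sqrt t$, so $\|x\|\le(\sqrt N+1)/\sqrt2$ once $t\le\frac12$. Since at least one step is always needed, the first claim follows. The second follows from the first, Lemma 4.1 and $\phi\ge w_j^{1/4}|u_j|$. □

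Next we construct paths with large $V_j$. For $\lambda>0$ and an integer $m\ge1$, put

$$b_p=p2^p\lambda\quad(1\le p\le m),\qquad a_p=(p+2)2^p\lambda\quad(0\le p<m).$$

**Lemma 4.3**
Let $s_p,h_p$ $(1\le p\le m)$ be continuous functions of $t$ on a subinterval of $[\frac12,1]$, with

$$s_p>|h_p|,\qquad s_p^2-h_p^2\le4^p\lambda^2,\qquad h_p=s_{p+1}-a_p\ \ (p<m).$$

If $x_j(t)=s_1+h_1$ and $h_m$ takes both values $\pm b_m$, then $g_j$ has variation at least $2^m$ on this subinterval.

*Proof:* Call an interval a $p$-crossing if $h_p$ equals $b_p$ at one end and $-b_p$ at the other. Then $s_p\ge b_p$ at both ends, and $s_p\le2^p\lambda$ at an interior zero of $h_p$. For $p\ge2$,

$$b_p-a_{p-1}=b_{p-1},\qquad2^p\lambda-a_{p-1}=-b_{p-1}.$$

So a $p$-crossing contains two non-overlapping $(p-1)$-crossings, and there are $2^{m-1}$ non-overlapping $1$-crossings. At one end of a $1$-crossing $x_j\ge4\lambda$. At the other, $x_j\le4\lambda^2/(s_1-h_1)\le\lambda$. Hence $g_j=\log(x_j^2/(tw_j))$ changes by at least $\log8>2$ on each. □

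For CQO, each fold will use two nonnegative variables. Take free variables $h_0,\dots,h_m$ and a further constant $a_m>0$, and define

$$s_p=h_{p-1}+a_{p-1}\ \ (1\le p\le m+1),\qquad x_p^\pm=s_p\pm h_p\ \ (1\le p\le m),\qquad G=h_0^2+2\sum_{p=0}^ma_ph_p. \tag{13}$$

**Lemma 4.4**
Suppose that $x_p^\pm>0$, $z_p^\pm>0$, and that $L=G-\sum_p(z_p^+x_p^++z_p^-x_p^-)$ is stationary in $h_0,\dots,h_{m-1}$. Put $E_p=\sum_{i\le p}(x_i^+z_i^++x_i^-z_i^-)$. Then

$$s_p^2-h_p^2\le E_p\ \ (1\le p\le m),\qquad\partial L/\partial h_m=2(s_{m+1}+D)\ \text{ with }D^2\le E_m.$$

The choice $z_p^\pm=x_p^\mp$ is always stationary and has $D=0$.

*Proof:* Put $D_0=0$ and $D_p=\frac12(z_p^--z_p^+)-h_p$. Differentiation gives the formula for $\partial L/\partial h_m$ with $D=D_m$. Stationarity in $h_{p-1}$ reads $D_{p-1}=\frac12(z_p^++z_p^-)-s_p$. Hence $D_p+D_{p-1}=z_p^--x_p^+$ and $D_p-D_{p-1}=x_p^--z_p^+$. Multiplying these gives

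$$D_p^2+x_p^+x_p^-+z_p^+z_p^-=D_{p-1}^2+x_p^+z_p^++x_p^-z_p^-.$$

By induction, $D_p^2+x_p^+x_p^-\le E_p$. For $z_p^\pm=x_p^\mp$, all $D_p$ vanish and the stationarity equations hold. □

In the CQO problems below, $x$ is an injective affine function of free variables, and the objective is a convex quadratic in those variables. Such a problem has the form $(P)$. The equations of $(D)$ say that the objective minus $z^Tx$ is stationary in the free variables.

**Theorem 4.1**
For every $w$,

$$S_{\rm LCP}(w)=\Omega\big(\Lambda_2(w)/\log N\big),\qquad S_{\rm CQO}(w)=\Omega\big(\Lambda_{\sqrt2}(w)/\log N\big).$$

*Proof:* Let $\beta=2$ for LCP and $\beta=\sqrt2$ for CQO. Choose $j$ attaining the maximum in (1), and put $K=\min\{r_j,\kappa_\beta\}$. If $K<40$, then $\Lambda_\beta\le40N^{1/4}$ and Lemma 4.2 suffices.

Otherwise let $m\ge1$ be the largest integer with $m2^m\le K/20$. Then $2^m=\Omega(K/\log N)$, so by Lemma 4.2 it is enough to construct a problem with $V_j\ge2^m$. Put $\lambda=\sqrt N/K$ and $a_m=0.6\sqrt N$. Note that $2^m\lambda\le b_m\le\sqrt N/20$.

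List the indices as $i_1=j$ followed by the others in increasing order. Since $i_p\le p$ for $p\ge2$, the definition of $K$ gives

$$w_{i_p}\le\beta^{2(p-1)}\lambda^2\qquad(1\le p\le n).$$

Assign to level $p$ the index $i_p$ for LCP, and the indices $i_{2p-1},i_{2p}$ for CQO. In both cases levels $1,\dots,p$ have total weight at most $4^p\lambda^2$. As $4^m\lambda^2\le N/400$, the first $m$ levels do not exhaust the list. The set $H$ of remaining indices has total weight $N_H\ge0.9975N$.

*The LCP.* Write $s_p,h_p$ for the Minty coordinates of level $p$, and impose

$$x_i=z_i\ \ (i\in H),\qquad h_m=\sum_{i\in H}\sqrt{\frac{w_i}{2N_H}}\,\frac{x_i+z_i}2-a_m,\qquad h_p=s_{p+1}-a_p\ \ (1\le p<m).$$

This has the form $h=Cs+\text{const}$ with $C$ nilpotent and $\|C\|\le1$, so it is a monotone LCP. Its path is given recursively by $x_i=z_i=\sqrt{tw_i}$ on $H$ and $s_p=\sqrt{h_p^2+tw_{i_p}}$. In particular it is strictly feasible, $s_p^2-h_p^2\le4^p\lambda^2$ for $t\le1$, and $h_m+a_m=\sqrt{tN_H/2}$.

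*The CQO problem.* Minimize $G$ from (13), with nonnegative variables $x_{i_{2p-1}}=x_p^+$, $x_{i_{2p}}=x_p^-$, and $x_i=s_{m+1}$ for $i\in H$. A strictly feasible pair is given by $h=0$, $z_p^\pm=x_p^\mp$, and positive $z_i$ $(i\in H)$ with sum $2a_m$.

On the path with $t\le1$, Lemma 4.4 gives $s_p^2-h_p^2\le4^p\lambda^2$ and $|D|\le\sqrt N/20$. Stationarity in $h_m$ gives $s_{m+1}(s_{m+1}+D)=tN_H/2$. So $\sqrt{tN_H/2}$ lies between $s_{m+1}=h_m+a_m$ and $s_{m+1}+D$.

For both problems we conclude that

$$\big|h_m+0.6\sqrt N-\sqrt{tN_H/2}\big|\le\sqrt N/20.$$

Thus $h_m(1)\ge b_m$ and $h_m(\frac12)\le-b_m$. Lemma 4.3 gives $V_j\ge2^m$. □

The next theorem shows that the smaller base $\sqrt2$ does not describe CQO in general. A CQO problem can also fold with a single variable, at a higher cost in weight.

**Theorem 4.2**
Let $q,m\ge1$ be integers and $k=q+2m<n$. If $w_1=\dots=w_k=1$ and $\sqrt N\ge120\,k^24^q2^m$, then $S_{\rm CQO}(w)=\Omega(2^{q+m})$.

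Consequently, for each $\beta\in[1,2)$ there are $\gamma>0$ and weight vectors with $N\to\infty$ such that $S_{\rm CQO}(w)\ge N^\gamma\Lambda_\beta(w)$.

*Proof:* Put $B=12k^22^m$, $B_0=0$ and $B_p=4^{p-1}B$ for $p\ge1$. Then $B_{q+1}\le0.1\sqrt N$.

*The problem.* For vectors $X,Z$ indexed by $0,\dots,q+1$, write $U=(X+Z)/2$, $Y=(X-Z)/2$ and $\tau=U_{q+1}-0.6\sqrt N$. Consider

$$Y_0=\tfrac12U_1,\qquad Y_{q+1}=\tfrac12U_q,\qquad Y_p=\tfrac12(U_{p-1}+U_{p+1})-B_p-\tfrac12B_{p-1}\ \ (1\le p\le q), \tag{14}$$

where $\tau$ replaces $U_{q+1}$ in the equation for $p=q$. This has the form $Y=CU+\text{const}$, with $C$ symmetric and $\|C\|<1$. So it says that $Z=\nabla F(X)$ for a convex quadratic $F$ with Hessian $(I-C)(I+C)^{-1}$.

Take (13) with $\lambda=1$ and $a_m=B/4$. Set $X_0=s_{m+1}$ and minimize $G+2F(X)$. The nonnegative variables of weight $1$ are the $x_p^\pm$ and $X_1,\dots,X_q$, with $x_1^+$ listed first. The other $n-k$ variables all equal $X_{q+1}$.

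To find a strictly feasible pair, solve (14) by contraction with $U_0=0$ and $U_p=\sqrt{Y_p^2+1}$ for $p\ge1$. Then put $h_m=X_0-a_m$, $s_p=\sqrt{h_p^2+1}$ for $p=m,\dots,1$, and $z_p^\pm=x_p^\mp$.

On the path with $t\le1$, stationarity and Lemma 4.4 give $s_p^2-h_p^2\le2p\le4^p$, $|D|\le2^m$, and

$$U_0=-D/2,\qquad U_p=\sqrt{Y_p^2+t/2}\ \ (1\le p\le q),\qquad U_{q+1}=\sqrt{Y_{q+1}^2+t(N-k)/2}.$$

Also $h_m=X_0-a_m=U_0+\frac12U_1-B/4$.

*A piecewise linear model.* For a real input $\tau$, let $\bar Y(\tau)$ solve

$$\bar Y_p=\tfrac12(|\bar Y_{p-1}|+|\bar Y_{p+1}|)-B_p-\tfrac12B_{p-1}\qquad(1\le p\le q), \tag{15}$$

where $|\bar Y_0|$ stands for $0$ and $|\bar Y_{q+1}|$ stands for $\tau$. By contraction, the solution is unique and continuous in $\tau$. Substitution shows that

$$\bar Y(0)=(B_1,\dots,B_{q-1},-B_q),\qquad\bar Y(B_{q+1})=(B_1,\dots,B_q).$$

When $\tau$ passes between $0$ and $B_{q+1}$, the quantity $|\bar Y_q|$ therefore passes twice between $0$ and $B_q$. It is the input of the same system with $q-1$ equations. By induction, $|\bar Y_1|$ passes $2^q$ times between $0$ and $B$.

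The path values $Y_1,\dots,Y_q$ satisfy (15) with input $\tau(t)$, up to an error of at most $2^m$ in each equation. For any input $\tau'$, the numbers $d_p=|Y_p-\bar Y_p(\tau')|$ thus satisfy

$$d_p\le\tfrac12(d_{p-1}+d_{p+1})+2^m,\qquad d_0=0,\quad d_{q+1}=|\tau(t)-\tau'|.$$

The sequence $d_p-2^mp(q+1-p)$ is convex, so its maximum is attained at an end. Hence

$$d_p\le|\tau(t)-\tau'|+q^22^m. \tag{16}$$

*The range of the input.* At $t=1$ we have $\tau\ge\sqrt{(N-k)/2}-0.6\sqrt N\ge0.1\sqrt N\ge B_{q+1}$. Taking $\tau'=0$ in (16) gives $U_q\le|\tau|+B_q+q^22^m+1\le|\tau|+0.1\sqrt N$. So at $t=\frac12$,

$$\tau+0.6\sqrt N=U_{q+1}\le\tfrac12U_q+\tfrac12\sqrt N\le\tfrac12|\tau|+0.55\sqrt N,$$

which forces $\tau<0$.

Now take $\tau'=\tau(t)$ in (16). It shows that $h_m$ differs from $\frac12|\bar Y_1|-B/4$ by at most $2q^22^m$. Since $B/4-2q^22^m\ge b_m$, there are $2^q$ non-overlapping intervals on which $h_m$ takes both values $\pm b_m$. Lemma 4.3 gives $V_1\ge2^{q+m}$, and Lemma 4.2 proves the first claim.

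For the second claim, choose $\eta>0$ with $\beta^{1+2\eta}\le2$, and let $m=\lceil\eta q\rceil$ with $q\to\infty$. Take $n=2k$ and $\sqrt N=120k^24^q2^m$, with the last $k$ weights equal. Then

$$\Lambda_\beta\le\sqrt{2k}\,\max\{\beta^k,N^{1/4}\}=O(k^{3/2}2^{q+m/2}).$$

Hence $S_{\rm CQO}/\Lambda_\beta=\Omega(k^{-3/2}2^{m/2})$, which eventually exceeds a fixed positive power of $N$. □

**Corollary 4.1**
(i) For every $w$, $S_{\rm LCP}(w)$ lies between $\Omega(\Lambda_2/\log N)$ and $O(\Lambda_2\log^3N)$.

(ii) For fixed $n$, both $S_{\rm CQO}(w)$ and $S_{\rm LCP}(w)$ are $\Theta(\sigma^{1/4})$, with constants depending only on $n$.

(iii) The table in Section 1 holds up to powers of $\log N$, including the stated ranges for CQO.

*Proof:* Theorems 3.1 and 4.1 give (i). Theorem 3.1 and Lemma 4.2 give (ii), since $\sigma\le N\le n\sigma$. For the weights in the table, $r_1=\Theta(\sqrt{n\sigma})$ and $r_{k+1}=\Theta(\sqrt n)$. Therefore

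$$\Lambda_\beta=\Theta\big(\sqrt n\,\max\{\sigma^{1/4},\min\{\beta^k,\sqrt\sigma\}\}\big),$$

and (iii) follows from Theorems 3.1 and 4.1. □

## 5. Conclusion and future remarks

For monotone LCP, $\Lambda_2(w)$ determines the worst-case number of full-Newton steps needed to halve the parameter, for every weight vector and up to logarithmic factors. Algorithm 2.1 attains this bound and has the same guarantee for CQO.

For CQO the answer is complete in fixed dimension, and up to logarithms whenever $\Lambda_{\sqrt2}$ and $\Lambda_2$ are comparable. We have not determined it for all weights. Theorem 4.2 shows that no $\Lambda_\beta$ with $\beta<2$ can be the answer.

Our lower bounds concern one halving and the runs of Definition 2.1. They do not show that the factor $\log(1/\epsilon)$ is necessary, and they do not apply to methods that leave the weighted path. The exact powers of $\log N$ also remain open.
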